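# Optimal breakdown points on the domains of the $t$ functionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $t_\nu$ functional of location and scatter on $\mathbb{R}^d$, $d\ge 2$, is affinely equivariant and weakly continuous on an open set of laws depending on $a=\nu+d$, and has breakdown point $1/a$. Among all functionals equivariant and continuous on this set, $1/a$ is shown to be optimal for positive definite scatter. For location, the supremum of the breakdown points that can be guaranteed at all smooth laws is exactly $\min\{1/(d+1),\ 2/a+2^{-d}(1-(d+3)/a)\}$. This has a positive limit as $a\to\infty$. Yet the union of the domains, which consists of all laws not concentrated in a hyperplane, carries no equivariant, weakly continuous location functional at all.

## 1. Introduction

Throughout, $d\ge2$, laws are Borel probability measures with the weak topology, and $fP$ is the image of $P$ under a map $f$. A law on $\mathbb{R}^d$ is *nondegenerate* if no affine hyperplane has probability 1, and *smooth* if each has probability 0. Let $\mathcal D$ be a set of laws preserved by all maps $f(x)=Ax+v$ with $A$ nonsingular. A location functional $\mu$ on $\mathcal D$, with values in $\mathbb{R}^d$, will be called *regular* if it is weakly continuous and $\mu(fP)=f(\mu(P))$ for all such $f$. A scatter functional $\Sigma$, whose values are nonnegative definite matrices, is *regular* if it is weakly continuous and $\Sigma(fP)=A\Sigma(P)A'$.

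The *breakdown point* $\varepsilon^*(\mu,P)$ is the infimum of those $\varepsilon$ for which $|\mu|$ is unbounded on the laws $(1-\varepsilon)P+\varepsilon H$ in $\mathcal D$, where $H$ is arbitrary. For positive definite $\Sigma$, define $\varepsilon^*(\Sigma,P)$ in the same way from $\|\Sigma\|+\|\Sigma^{-1}\|$. Put
$$\varepsilon^*(\mu):=\inf\{\varepsilon^*(\mu,P):\ P\text{ smooth}\}.$$

**Definition.** For $a>d+1$, a law $P$ belongs to $\mathcal V_{d,a}$ if $P(J)<1-(d-q)/a$ whenever $J$ is an affine subspace of dimension $q<d$.

If $P$ is smooth and $\varepsilon\le 1/(d+1)$, then every $(1-\varepsilon)P+\varepsilon H$ is in $\mathcal V_{d,a}$. So in the range that matters below, no contamination is excluded.

Dudley [5, Theorems 4 and 5], using a result of Obenchain [12], showed that on the set of all laws there is no regular location functional and no nonzero regular scatter functional. As a substitute he considered the $t$ functionals, about which the following is known. The set $\mathcal V_{d,a}$ is weakly open and dense. For $\nu=a-d$, the $t_\nu$ functionals $\mu_\nu$ and $\Sigma_\nu$ are defined and regular on it, and $\Sigma_\nu$ is positive definite. See Kent and Tyler [9] for samples, and [5, Theorems 12 and 15] and [6] for general laws. Dümbgen and Tyler [7] proved that $(\mu_\nu,\Sigma_\nu)$ has breakdown point $1/a$ at smooth laws.

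Thus in the $t$ family a larger domain comes with a smaller breakdown point. Is this forced by the domain, or could another functional do better on the same $\mathcal V_{d,a}$? For scatter it is forced (Theorem 4). For location the answer is as follows. Let
$$b(d,a):=\min\Big\{\frac1{d+1},\ \ \frac2a+\frac1{2^d}\Big(1-\frac{d+3}a\Big)\Big\}.\tag{1}$$

**Theorem 1.** *For $d\ge2$ and $a>d+1$, the supremum of $\varepsilon^*(\mu)$ over all regular location functionals $\mu$ on $\mathcal V_{d,a}$ equals $b(d,a)$. It is attained if and only if $b(d,a)<1/(d+1)$.*

The lower bound comes from a stronger fact. The location can be kept inside a slight dilate of every slab of probability at least $1-\varepsilon$, at every law of the domain.

**Theorem 2.** *Let $0<\varepsilon<1/(d+1)$, $\varepsilon\le b(d,a)$ and $C>1$. There is a regular location functional $\mu$ on $\mathcal V_{d,a}$ such that for all $P\in\mathcal V_{d,a}$ and all affine $\ell:\mathbb{R}^d\to\mathbb{R}$,*
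$$P(|\ell|>1)\le\varepsilon\quad\text{implies}\quad|\ell(\mu(P))|\le C.\tag{2}$$

**Examples.** We always have $b(d,a)>1/a$, so $\mu_\nu$ is never optimal. If $a\le2(d+1)$, then $b(d,a)=1/(d+1)$. In the plane, $b(2,a)=1/3$ for $a\le9$ and $b(2,a)=(a+3)/(4a)$ for $a\ge9$. As $a\to\infty$, $b(d,a)\to2^{-d}$, while the breakdown point of $\mu_\nu$ tends to 0.

Without continuity on $\mathcal V_{d,a}$, higher values are well known. The halfspace median guarantees $1/(d+1)$ [4], and other equivariant estimators approach $1/2$ [10]. Davies and Gather [3] give upper bounds that follow from equivariance alone. I have not found earlier work on the best breakdown point for a prescribed domain of continuity. Note that the upper bound in Theorem 1 concerns the least favorable smooth law, which may depend on $\mu$.

Section 2 treats the union of the domains, and Section 3 gives the upper bounds. Most of the work is in Sections 4 and 5, which prepare the proofs of Theorems 1 and 2 in Section 6.

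## 2. Equivariance on nondegenerate laws

For any law, the supremum of the probabilities of hyperplanes is attained ([7, Lemma 5.1], [5, Lemma 9]). So $\bigcup_a\mathcal V_{d,a}$ is the set of all nondegenerate laws. The impossibility proofs in [5] use continuity at degenerate laws to obtain equivariance under singular maps. It turns out that removing those laws does not help.

For scatter there are two related results. Dudley [5] attributes one to Davies [2, p. 1879], which I know only through that citation. Virta [15] proves another, assuming equivariance under singular maps.

**Theorem 3.** *On the set of all nondegenerate laws on $\mathbb{R}^d$, $d\ge2$, there is no regular location functional, and the only regular scatter functional is 0.*

*Proof.* Let $T$ be the entry $\mu_1$ or $\Sigma_{11}$ of a regular functional. Let $G:=N(0,I_d)$ and $D_s:=\mathrm{diag}(1,s,\dots,s)$. For $P$ nondegenerate and $0<\theta<1$, as $s\downarrow0$,
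$$T\big((1-\theta)P+\theta D_{1/s}G\big)=T\big((1-\theta)D_sP+\theta G\big)\to T\big((1-\theta)D_0P+\theta G\big),$$
since the last law is nondegenerate. As $\theta\downarrow0$ the left side tends to $T(P)$ uniformly in $s$, by continuity at $P$. Hence $T(P)$ depends only on $D_0P$, that is, on the first marginal of $P$.

For a nonconstant random variable $Y$ on $[0,1]$, write $T(Y)$ for the common value at nondegenerate laws whose first marginal is the law of $Y$. For constants put $T(c):=c$ in the location case and $T(c):=0$ in the scatter case. If $X$ has a nondegenerate law $P$, equivariance shows that $T(u'X+c)$ equals $u'\mu(P)+c$ or $u'\Sigma(P)u$, respectively. Since $d\ge2$, any two random variables are affine functions of such an $X$, on an enlarged probability space. So $p:=|T|$, or respectively $p:=T^{1/2}$, is a seminorm on the space of all random variables on $[0,1]$.

The rest is the usual proof that this space has trivial dual. Fix a nonconstant $Y$. By continuity there is a $\theta>0$ such that $p(Y+Z)\le p(Y)+1$ whenever $\Pr(Z\ne0)\le\theta$. For such $Z$ we get $|t|p(Z)\le2p(Y)+1$ for all real $t$, so $p(Z)=0$. Every random variable is a finite sum of such $Z$'s, so $p\equiv0$. For location this contradicts $p(1)=1$. For scatter it gives $\Sigma\equiv0$. $\square$

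## 3. Upper bounds for scatter and location

Let $E_s:=\mathrm{diag}(1,\dots,1,s)$ and let $e_d$ be the last standard unit vector.

**Theorem 4.** *If $\Sigma$ is regular and positive definite on $\mathcal V_{d,a}$, then $\varepsilon^*(\Sigma,P)\le1/a$ for every smooth $P$. Thus $\Sigma_\nu$ is optimal on its domain at every smooth law.*

*Proof.* Take $1/a<\varepsilon<1-d/a$ and let $R:=(1-\varepsilon)E_0P+\varepsilon\delta_{e_d}$. This law gives probability $1-\varepsilon$ to $\{x_d=0\}$ and at most $\varepsilon$ to any other proper affine subspace. So $R\in\mathcal V_{d,a}$, and as $s\downarrow0$,
$$s^2\,\Sigma_{dd}\big((1-\varepsilon)P+\varepsilon\delta_{e_d/s}\big)=\Sigma_{dd}\big((1-\varepsilon)E_sP+\varepsilon\delta_{e_d}\big)\to\Sigma_{dd}(R)>0.$$
Hence $\varepsilon^*(\Sigma,P)\le\varepsilon$. Let $\varepsilon\downarrow1/a$. $\square$

The same argument shows that $\mu_\nu$ by itself breaks down at $1/a$. Indeed $\mu_\nu(R)$ is a mean with positive weights, so it lies off $\{x_d=0\}$. A general location functional can escape by lying exactly on the hyperplane. The next lemma is a version of the familiar link between breakdown and exact fit, e.g. [14].

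**Lemma 5.** *Let $\mu$ be regular on $\mathcal V_{d,a}$, let $R\in\mathcal V_{d,a}$, and let $\ell$ be affine with $\ell(\mu(R))\ne0$ and $\varepsilon:=R(\ell\ne0)<1$. Then $\varepsilon^*(\mu,P)\le\varepsilon$ for some $P$ with a positive $C^\infty$ density.*

*Proof.* We can take $\ell(x)=x_d$. Write $R=(1-\varepsilon)R_0+\varepsilon H$ with $R_0$ concentrated on $\{x_d=0\}$. Convolve $R_0$ with a nondegenerate normal law on that hyperplane. If the latter is close enough to $\delta_0$, we still have $R\in\mathcal V_{d,a}$ and $\mu_d(R)\neq0$. Let $P:=R_0\times N(0,1)$. As $s\downarrow0$,
$$s\,\mu_d\big((1-\varepsilon)P+\varepsilon E_{1/s}H\big)=\mu_d\big((1-\varepsilon)E_sP+\varepsilon H\big)\to\mu_d(R)\ne0.\qquad\square$$

**Proposition 6.** *If $\mu$ is regular on $\mathcal V_{d,a}$, then $\varepsilon^*(\mu)<1/(d+1)$ and $\varepsilon^*(\mu)\le b(d,a)$.*

*Proof.* A law on $d+1$ affinely independent points, each of mass greater than $1/a$, is in $\mathcal V_{d,a}$, because an affine subspace of dimension $q$ misses at least $d-q$ of the points. For equal masses, $\mu$ is the centroid by symmetry (compare [3, Section 5.1]). If one mass is decreased slightly, $\mu$ stays off the hyperplane through the other points. Lemma 5 gives the first inequality.

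For a random vector $X$ with law $R\in\mathcal V_{d,a}$ and an affine $\ell$, call $\ell(X)$ *visible* if $\ell(\mu(R))\ne0$. If a sum of such variables is visible, so is one of its terms. Fix $\gamma$ with $1/a<\gamma<1/(d+1)$, and put
$$r_1:=\tfrac12\big(1-(d-1)\gamma\big)>\gamma,\qquad r_{k+1}:=\tfrac12r_k+\gamma.$$
Then $r_d=2\gamma+2^{-d}(1-(d+3)\gamma)$. It is enough to show that $\varepsilon^*(\mu)\le r_d$ and let $\gamma\downarrow1/a$.

Partition $[0,1]$ into sets $A,A'$ of measure $r_1$ and $F_2,\dots,F_d$ of measure $\gamma$. Let $X:=(1_A,1_{F_2},\dots,1_{F_d})'$, whose law is in $\mathcal V_{d,a}$. The $d+1$ indicators sum to 1, so one of them is visible. If it is some $1_{F_j}$, then $\varepsilon^*(\mu)\le\gamma<r_d$ by Lemma 5. Otherwise, exchanging $A$ and $A'$ if necessary, the following holds for $k=1$:

> $X$ has its law in $\mathcal V_{d,a}$, $X_1$ is visible, $\Pr(X_1\ne0)\le r_k$, and $X_j=1_{F_j}$ for all $j>k$.

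Suppose this holds for some $k<d$. Split $\{X_1\ne0\}$ into sets $B,B'$ of equal measure, and put
$$Y:=\tau X_11_B+1_{F_{k+1}},\qquad Y':=\tau X_11_{B'}-1_{F_{k+1}}.\tag{3}$$
Replace the coordinate $X_{k+1}$ by $Y$. For small $\tau>0$ the law remains in $\mathcal V_{d,a}$ and $X_1$ remains visible. Both $Y$ and $Y'=\tau X_1-Y$ are linear functions of the new vector, so one of them is visible. Each is nonzero with probability at most $r_{k+1}$. A nonsingular linear map makes $Y$ and $Y'$, in the appropriate order, the coordinates numbered 1 and $k+1$. This gives the statement for $k+1$. At $k=d$, apply Lemma 5. $\square$

## 4. Light subspaces

In (3), the lines spanned by $Y$ and $Y'$ have the same limit as $\tau\downarrow0$, while the limit of their sum is a plane containing $X_1$. In this way continuity turns exact fit constraints at nearby laws into new constraints at the limit law. This section finds a family of constraints that is closed under all such limits.

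Fix $\alpha>0$ and $\eta\ge0$, and let
$$\lambda_k:=(k+1)\alpha+2^{k-1}\eta,\qquad k=1,2,\dots.$$
Let $V$ be a Euclidean space. Subspaces of $V$ are linear, and they converge when their orthogonal projections do. For a subspace $W$ let $S(W):=V\setminus W^\perp$, so that $S(W+W')=S(W)\cup S(W')$.

**Definitions.** A law $Q$ on $V$ is *spread* on a subspace $Y$ if $Q(S(W))\ge\alpha\dim W$ for all subspaces $W\subset Y$. A subspace $W\ne\{0\}$ is *light* for $Q$ if $Q(S(W))\le\lambda_{\dim W}$. A *relation* among subspaces $W_1,\dots,W_m$ is a tuple $(w_1,\dots,w_m)$ with $w_i\in W_i$ and $\sum w_i=0$. It is *partial* if some $w_i=0$.

**Lemma 7.** *Suppose the space $\mathcal R$ of relations among $W_1,\dots,W_m$ is not spanned by partial relations. Let $c(z)$ be the number of $i$ with $z\in S(W_i)$. If $Q$ is spread on $W:=\sum W_i$, then*
$$\int(c-1)^+\,dQ\ \ge\ \alpha(\dim\mathcal R+m-2).$$

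*Proof.* Let $D:=\dim W$. We first show that every basis $z_1,\dots,z_D$ of $W$ satisfies
$$\sum_{j}(c(z_j)-1)\ge\dim\mathcal R+m-2.\tag{4}$$
Identify $W$ with $\mathbb{R}^D$ by the coordinates $\langle w,z_j\rangle$. Then $W_i$ is included in the coordinate subspace $\widetilde W_i$ spanned by those unit vectors $e_j$ for which $z_j\in S(W_i)$. The space $\widetilde{\mathcal R}$ of relations among the $\widetilde W_i$ has dimension $\sum_j(c(z_j)-1)$. It has a basis of *edges*, meaning relations with some $e_j$ in one position $i$, $-e_j$ in another position $i'$, and 0 elsewhere.

Let $t$ be the codimension of $\mathcal R$ in $\widetilde{\mathcal R}$. Choosing $t$ basis edges that span the quotient, we see that $\mathcal R$ is spanned by relations $\rho$, each a combination of at most $t+1$ edges. Suppose $t<m-2$. Then the edges of such a $\rho$ form a disconnected graph on $\{1,\dots,m\}$. The restriction of $\rho$ to a component is a combination of edges, and its $i$th entry is in $W_i$ for every $i$. So it is a partial relation in $\mathcal R$. As $\rho$ is the sum of these restrictions, the hypothesis is contradicted. Thus $t\ge m-2$, which is (4).

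Now choose a basis greedily, as for matroids [8]. For $h\ge1$ let $U_h$ be the span of $\{z\in W:c(z)\le h\}$. Extending bases successively gives a basis of $W$ having, for each $h$, exactly $\dim U_h$ members with $c\le h$. If $z\in S(W\cap U_h^\perp)$, the projection of $z$ on $W$ is not in $U_h$, so $c(z)>h$. Hence
$$\int(c-1)^+dQ=\sum_{h\ge1}Q(c>h)\ge\alpha\sum_{h\ge1}(D-\dim U_h)=\alpha\sum_j(c(z_j)-1).$$
Apply (4). $\square$

**Theorem 8.** *Let $Q_n\to Q$ be laws on $V$ and let $Y_n\to Y$ be subspaces. Suppose each $Y_n$ is a sum of subspaces light for $Q_n$, and $Q$ is spread on $Y$. Then $Y$ is a sum of subspaces light for $Q$.*

*Proof.* By Skorohod's theorem take $Z_n\to Z$ a.s., with laws $Q_n$ and $Q$. If $W_n\to W$, then almost surely
$$Z\in S(W)\quad\text{implies}\quad Z_n\in S(W_n)\text{ for all large }n.\tag{5}$$
Call a sequence of subspaces $W_n$ of constant dimension $k\geq1$ *admissible* if $\limsup Q_n(S(W_n))\le\lambda_k$. By (5) and Fatou's lemma, a limit of an admissible sequence is light for $Q$.

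Along some subsequence, $Y_n=W_{1n}+\dots+W_{pn}$ for admissible sequences $W_{in}$, of dimensions $k_i$. Choose the subsequence and the representation to make $p$ as small as possible. Passing to a further subsequence, we can assume that $W_{in}\to W_i$, and that for every $I\subset\{1,\dots,p\}$ the sum $W_{In}:=\sum_{i\in I}W_{in}$ has constant dimension. By minimality of $p$, no $W_{in}$ is included in the sum of the others.

It suffices to prove that $\dim\sum_{i\in I}W_i=\dim W_{In}$ for all $I$, since then $Y=\sum_iW_i$. If this fails, take a minimal $I$ for which it fails. Let $m:=|I|\ge2$, $k:=\dim W_{In}$ and $D:=\dim\sum_{i\in I}W_i$. Then $D\le k-1$.

For $J\subset I$ let $\mathcal R_{Jn}$ and $\mathcal R_J$ be the spaces of relations among the $W_{in}$ and among the $W_i$, $i\in I$, that vanish outside $J$. For $J\ne I$ these spaces have equal dimensions, so $\mathcal R_{Jn}\to\mathcal R_J$. Therefore any subsequential limit of $\mathcal R_{In}$ contains all partial relations in $\mathcal R_I$. But such a limit has dimension $\sum_Ik_i-k$, which is less than $\dim\mathcal R_I=\sum_Ik_i-D$. So Lemma 7 applies to the $W_i$, $i\in I$.

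Let $c_n(z)$ count the $i\in I$ with $z\in S(W_{in})$. Then
$$Q_n(S(W_{In}))=\sum_{i\in I}Q_n(S(W_{in}))-E(c_n(Z_n)-1)^+.$$
By (5), Fatou's lemma and Lemma 7,
$$\limsup Q_n(S(W_{In}))\le\sum_{I}\lambda_{k_i}-\alpha\Big(\sum_Ik_i-D+m-2\Big)=(D+2)\alpha+\eta\sum_I2^{k_i-1}.$$
Starting from any one $W_{in}$, each of the other $m-1$ summands increases the dimension, so $k_i\le k-m+1$. Thus $\sum_I2^{k_i-1}\le m2^{k-m}\le2^{k-1}$, and the right side is at most $\lambda_k$. So $W_{In}$ is admissible and can replace its $m$ summands, contradicting the minimality of $p$. $\square$

## 5. A seminorm on affine functions

Let $\varepsilon$ be as in Theorem 2. From here on take
$$\alpha:=\min(1/a,\ \varepsilon/2),\qquad\eta:=\varepsilon-2\alpha,$$
so that $\lambda_1=\varepsilon$. For $p=1,\dots,d+1$ put
$$\psi(p):=(d+1+p)\alpha+p\,2^{d+1-p}\eta.$$
The two terms in (1) correspond to $p=d+1$ and $p=2$. First, $\psi(d+1)=(d+1)\varepsilon<1$. If $\eta=0$, it follows that $\psi(p)<1$ for all $p$. If $\eta>0$, then $\alpha=1/a$, and $\varepsilon\le b(d,a)$ gives $\psi(2)\le1$. The sequence $p2^{-p}$ is convex for $p\ge2$, and $\psi(1)=\psi(2)-\alpha$. Hence
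$$\psi(p)\le1,\quad\text{with equality possible only if }p=2\text{ and }\eta>0.\tag{6}$$

Let $V=\mathbb{R}^{d+1}$. Identify $x\in\mathbb{R}^d$ with $(x',1)'\in V$, so that laws on $\mathbb{R}^d$ become laws on $V$. Identify $v\in V$ with the affine function $v(x)=\langle v,(x',1)'\rangle$, and write $\mathbf 1$ for the constant function 1. The common zero set in $\mathbb{R}^d$ of a subspace $W\subset V$ is either empty or of codimension $\dim W$. So for $P\in\mathcal V_{d,a}$,
$$P(S(W))>\alpha\dim W\quad\text{for all }W\ne\{0\}.\tag{7}$$

**Definitions.** For $P\in\mathcal V_{d,a}$ let $L(P)$ be the sum of all subspaces light for $P$, or $\{0\}$ if there are none. Call $g\in V$ a *generator* for $P$ if, for some subspace $M\subset L(P)$,
$$P\big(S(M)\cup\{|g|>1\}\big)\le\lambda_{\dim M+1}.\tag{8}$$
Let $\|v\|_P$ be the infimum of $\sum t_i$ over all representations
$$v=l+\sum_{i=1}^rt_ig_i,\qquad l\in L(P),\quad r\ge0,\quad t_i\ge0,\quad g_i\text{ generators}.\tag{9}$$

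Taking $M=\{0\}$ in (8) shows that
$$P(|v|>1)\le\varepsilon\quad\text{implies}\quad\|v\|_P\le1.\tag{10}$$
In particular $\|\cdot\|_P$ is finite, and it is a seminorm.

In (9) we can make the $g_i$ linearly independent modulo $L(P)$ without increasing $\sum t_i$. For if $\sum s_ig_i\in L(P)$ with $s\ne0$, choose the sign of $s$ so that $\sum s_i\ge0$, and subtract from $(t_i)$ the largest multiple of $s$ that leaves it nonnegative. This removes a term.

**Proposition 9.** *For every $P\in\mathcal V_{d,a}$, $\|\mathbf 1\|_P\ge1$.*

*Proof.* Take a representation (9) of $\mathbf 1$ with the $g_i$ independent modulo $L:=L(P)$. For $i\le r$ let $M_i$ be as in (8), and put
$$W_i:=M_i+\mathbb{R}g_i,\qquad S_i:=S(M_i)\cup\{|g_i|>1\}.$$
Choose light subspaces $M_{r+1},\dots,M_p$, as few as possible, so that $\sum_{i\le p}M_i=L$. For $i>r$ put $W_i:=M_i$ and $S_i:=S(M_i)$. With $k_i:=\dim W_i$, we have $P(S_i)\le\lambda_{k_i}$ for all $i$.

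The sum of the $W_i$ has dimension $D=\dim L+r\le d+1$. No $W_i$ is included in the sum of the others, by independence of the $g_i$ and minimality of $p$. So $1\le p\le d+1$ and $k_i\le d+2-p$.

Let $N_i:=M_i\cap\sum_{j<i}M_j$. Then $S(N_i)\subset S_i\cap\bigcup_{j<i}S_j$, and
$$\sum\dim N_i=\sum\dim M_i-\dim L=\sum k_i-D.$$
By (7),
$$P\Big(\bigcup S_i\Big)\le\sum\lambda_{k_i}-\alpha\Big(\sum k_i-D\Big)=(D+p)\alpha+\eta\sum2^{k_i-1}\le\psi(p)\le1.$$
If the last two inequalities are equalities, then (6) gives $p=2$ and $k_1=k_2=d$. In that case $\sum k_i=2d>D$, so some $N_i\ne\{0\}$ and the first inequality is strict by (7).

Thus some $x\in\mathbb{R}^d$ lies outside all the $S_i$. At this point $l(x)=0$ and $|g_i(x)|\le1$ for all $i\le r$. Evaluating (9) at $x$ gives $1\le\sum t_i$. $\square$

The next proof reduces the inequalities $|g|\le1$ to the equations treated in Theorem 8, by subtracting from each generator its bounded part.

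**Proposition 10.** *If $P_n\to P$ in $\mathcal V_{d,a}$ and $v_n\to v$ in $V$, then $\|v\|_P\le\liminf\|v_n\|_{P_n}$.*

*Proof.* Let $\mathcal E\subset V\times\mathbb{R}$ be the convex cone of all pairs $(v,\sum t_i)$ arising from representations (9) for $P$. Then $(w,0)\in\mathcal E$ if and only if $w\in L(P)$. Consider cones
$$K_n=\big(L(P_n)\times\{0\}\big)+\Big\{\sum_{i=1}^rt_i(g_{in},1):\ t_i\ge0\Big\},$$
where the $g_{in}$ are generators for $P_n$, independent modulo $L(P_n)$. It suffices to show that, along any subsequence, every limit of points $y_n\in K_n$ is in $\mathcal E$. We use induction on $r$.

Passing to a subsequence, assume that $Y_n:=\operatorname{span}K_n$ converges to a subspace $Y$. By Blaschke's selection theorem, assume also that $K_n$ converges to a closed convex cone $K\subset Y$. This means that $K$ is both the set of limits and the set of cluster points of sequences from the $K_n$. We must show $K\subset\mathcal E$. Boundaries and interiors will be taken relative to $Y_n$ or $Y$. If $r=0$, then $K=Y$ and $\partial K$ is empty.

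*Claim 1:* $\partial K\subset\mathcal E$. Let $y\in\partial K$, and take $y'\in Y\setminus K$ arbitrarily near $y$. Approximate $y$ by points of $K_n$, and $y'$ by points of $Y_n$, which are eventually outside $K_n$. The segments joining them meet $\partial K_n$. So $y$ is a limit of points of $\partial K_n$. Each such point lies in a cone of the same form with $r-1$ generators, and the induction hypothesis proves the claim.

A closed convex cone in $Y$, other than $Y$ or a halfspace, is the convex hull of its boundary. This is trivial if the interior is empty, and otherwise follows from [13, Theorem 18.4]. So we can assume that $K$ is $Y$ or a halfspace of $Y$.

Let $Z_n\in V$ have law $P_n$. Define a random vector $h_n\in Y_n$ by requiring that it be orthogonal to $L(P_n)\times\{0\}$ and that
$$\langle h_n,(g_{in},1)\rangle=\langle g_{in},Z_n\rangle\,1\{|\langle g_{in},Z_n\rangle|\le1\},\qquad i=1,\dots,r.$$
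Then $|\langle h_n,(w,s)\rangle|\le s$ for all $(w,s)\in K_n$. Since $K$ has an interior point, the $K_n$ eventually include balls of $Y_n$ with a fixed radius and bounded centers. So the $h_n$ are uniformly bounded. Along a subsequence, $(Z_n,h_n)$ converges in law to some $(Z,h)$, where $Z$ has law $P$ and almost surely
$$|\langle h,(w,s)\rangle|\le s\quad\text{for all }(w,s)\in K.\tag{11}$$
Let $Q_n$ and $Q$ be the laws of $(Z_n,0)-h_n$ and $(Z,0)-h$ on $V\times\mathbb{R}$. Then $Q_n\to Q$.

*Claim 2:* $Y_n$ is a sum of subspaces light for $Q_n$. If $W$ is light for $P_n$, then $W\times\{0\}$ is light for $Q_n$. If $M$ satisfies (8) for $g_{in}$ and $P_n$, then $(M\times\{0\})+\mathbb{R}(g_{in},1)$ is light for $Q_n$, by the definition of $h_n$. These subspaces span $Y_n$, proving the claim.

Suppose first that $K=Y$. The last coordinate is nonnegative on $K$, so $Y=Y_0\times\{0\}$ for some $Y_0\subset V$. By (11), $h\perp Y$. So $Q(S(W\times\{0\}))=P(S(W))$ for all $W\subset Y_0$, and $Q$ is spread on $Y$ by (7). Theorem 8 gives $Y_0\subset L(P)$, so $K\subset\mathcal E$.

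Now suppose $K$ is a halfspace, with boundary $\Lambda$. As before, the last coordinate vanishes on $\Lambda$, $h\perp\Lambda$, and $Q$ is spread on $\Lambda$. By Claim 1, $\Lambda\subset L(P)\times\{0\}$.

There is a subspace $W\subset Y$ that is light for $Q$ and not included in $\Lambda$. If $Q$ is spread on $Y$, this follows from Theorem 8. If not, take any $W\subset Y$ with $Q(S(W))<\alpha\dim W$.

Write $W=(M\times\{0\})+\mathbb{R}(w,s)$, where $M\times\{0\}=W\cap\Lambda$ and $(w,s)\in K\setminus\Lambda$. Except on an event of probability at most $\lambda_{\dim M+1}$, we have $(Z,0)-h\perp W$. Then $Z\perp M$, and $|\langle w,Z\rangle|\le s$ by (11). If $s>0$, this says that $w/s$ is a generator for $P$. If $s=0$, it says that $M+\mathbb{R}w$ is light for $P$. In either case $(w,s)\in\mathcal E$, and so $K=\Lambda+[0,\infty)(w,s)\subset\mathcal E$. $\square$

## 6. Optimal location functionals

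Michael's selection theorem [11, Theorem 3.2″] will be used in the following form. Let $\Phi$ assign a nonempty closed convex subset of $\mathbb{R}^d$ to each point of a metric space. Suppose $\Phi$ is *lower semicontinuous*, meaning that $P_n\to P$ and $x\in\Phi(P)$ imply $\operatorname{dist}(x,\Phi(P_n))\to0$. Then there is a continuous $\phi$ with $\phi(P)\in\Phi(P)$ for all $P$.

The selection will be made equivariant by standardizing and transforming back, as in [1], and averaging over the orthogonal group. The proof gives existence, not an algorithm.

*Proof of Theorem 2.* Let
$$B(P):=\{z\in V:\ |\langle v,z\rangle|\le C\|v\|_P\text{ for all }v\in V\}.$$
This is a compact convex set containing 0, with support function $C\|\cdot\|_P$. It is lower semicontinuous in $P$. Otherwise there would be $P_n\to P$, $z\in B(P)$, $\theta>0$ and unit vectors $v_n\to v$ with $\langle v_n,z\rangle\ge C\|v_n\|_{P_n}+\theta$, contradicting Proposition 10.

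Let $\Phi(P):=\{x\in\mathbb{R}^d:(x',1)'\in B(P)\}$. By Proposition 9, $B(P)$ contains a point with last coordinate at least $C>1$. Dividing by that coordinate shows that $\Phi(P)\neq\emptyset$. By convexity, for each $x\in\Phi(P)$ there are points $z\in B(P)$ arbitrarily near $(x',1)'$ with last coordinate greater than 1. If $P_n\to P$, approximate such a $z$ by points of $B(P_n)$ and divide them by their last coordinates. This shows that $\Phi$ is lower semicontinuous. Let $\phi$ be a continuous selection on the metrizable space $\mathcal V_{d,a}$.

By (10), $\phi(P)$ belongs to the closed convex set
$$\Gamma(P):=\{x:\ |\ell(x)|\le C\text{ for all affine }\ell\text{ with }P(|\ell|>1)\le\varepsilon\},$$
and $\Gamma(fP)=f\Gamma(P)$ for nonsingular affine $f$. For $U\in O(d)$ and $\nu=a-d$ let
$$f_{P,U}(x):=\mu_\nu(P)+\Sigma_\nu(P)^{1/2}Ux.$$
With $dU$ denoting Haar probability measure, define
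$$\mu(P):=\int_{O(d)}f_{P,U}\big(\phi(f_{P,U}^{-1}P)\big)\,dU.$$
The integrand is jointly continuous in $(P,U)$ and lies in $\Gamma(P)$. So $\mu$ is continuous and satisfies (2). For each $P$ and nonsingular affine $f$, there is a $U_0\in O(d)$ with $f\circ f_{P,U}=f_{fP,U_0U}$ for all $U$. Invariance of $dU$ then gives $\mu(fP)=f(\mu(P))$. $\square$

*Proof of Theorem 1.* Let $\mu$ satisfy (2), let $P$ be any law, and let $\varepsilon'<\varepsilon$. Choose $M>0$ with $P(|x|>M)\le\varepsilon-\varepsilon'$. Every $Q=(1-\varepsilon')P+\varepsilon'H$ has $Q(|x|>M)\le\varepsilon$. If $Q\in\mathcal V_{d,a}$, then (2) for $\ell(x)=u'x/M$, $|u|=1$, gives $|\mu(Q)|\le CM$. So $\varepsilon^*(\mu)\ge\varepsilon$.

If $b(d,a)<1/(d+1)$, Theorem 2 allows $\varepsilon=b(d,a)$. Otherwise it allows every $\varepsilon<1/(d+1)$. Proposition 6 gives the remaining assertions. $\square$

**Remark.** The functional $\Sigma_\nu$ used for standardizing can break down well before $\mu$ does, and by Theorem 4 no other regular choice would do better. This is harmless because the constraint $\Gamma$ is equivariant.

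The higher breakdown point can be had without changing the $t$ functional near a given model.

**Corollary 11.** *Let $\mathcal K$ be a weakly compact set of smooth laws. For some $C<\infty$, the functional in Theorem 2 can be chosen equal to $\mu_\nu$ on an affinely invariant, weakly open set including $\mathcal K$.*

*Proof.* The set $\mathcal K':=\{f_{P,U}^{-1}P:P\in\mathcal K,\ U\in O(d)\}$ is compact and consists of smooth laws. Fix a metric for the weak topology. For some $\theta>0$ and $C<\infty$, $\mu_\nu$ satisfies (2) at all laws of $\mathcal V_{d,a}$ within distance $2\theta$ of $\mathcal K'$. Otherwise there would be $Q_n\to Q\in\mathcal K'$ and $\ell_n\in V$, with Euclidean norms tending to infinity, such that $Q_n(|\ell_n|>1)\le\varepsilon$. A cluster point $\ell$ of the normalized $\ell_n$ would have $Q(\ell\ne0)\le\varepsilon$, contrary to smoothness.

The function $\rho(P):=\min_U\operatorname{dist}(f_{P,U}^{-1}P,\mathcal K')$ is continuous and affinely invariant, and vanishes on $\mathcal K$. Let $\chi:=\min\{1,(2-\rho/\theta)^+\}$. With $\mu$ from Theorem 2, the functional $\chi\mu_\nu+(1-\chi)\mu$ is regular, satisfies (2) with the larger of the two constants, and equals $\mu_\nu$ on $\{\rho<\theta\}$. $\square$

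On this open set, the differentiability and asymptotic normality in [5, Theorems 15 and 17] hold unchanged. For example, the set can be made to contain all nondegenerate normal and elliptical $t_\nu$ laws.

Finally, fix a sample size $n$. A regular location functional on all empirical measures of size $n$ must be the sample mean [12], [5, Theorem 4(a)], which a single outlier can make unbounded. Here is the corresponding fact when only the degenerate samples are left out. A sample is in *general position* if no hyperplane contains more than $d$ of its points.

**Corollary 12.** *Let $n>d+1$. For $\mu$ regular on the nondegenerate empirical measures of size $n$, let $m(\mu)$ be the least $m$ such that $\mu$ can be made unbounded by replacing $m$ points of some fixed sample in general position. Then*
$$\max_\mu m(\mu)=\lceil n\,b(d,n)\rceil=\min\Big\{\Big\lceil\frac n{d+1}\Big\rceil,\ 2+\Big\lceil\frac{n-d-3}{2^d}\Big\rceil\Big\}.$$

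*Proof.* Nondegenerate empirical measures of size $n$ belong to $\mathcal V_{d,a}$ for every $a>n$. If $1\le m<n\,b(d,n)$, then $m/n<b(d,a)$ for some $a>n$. Theorem 2 with $\varepsilon=m/n$ then gives a $\mu$ with $m(\mu)>m$. Here $n-m\ge d+1$, so all the altered samples are nondegenerate.

For the upper bound, Lemma 5 holds for samples. Instead of smoothing, perturb the points lying on the hyperplane within it, give them last coordinates that put them in general position, and complete them to a sample of size $n$ in general position.

Now put at least one and at most $\lceil n/(d+1)\rceil$ points at each vertex of a simplex. One barycentric coordinate is visible, which gives the first bound. For the second, repeat the construction in Proposition 6 on $\{1,\dots,n\}$, with singletons $F_j$ and with all splits as even as possible. The support sizes are bounded by $r_1=\lceil(n-d+1)/2\rceil$ and $r_{k+1}=\lceil r_k/2\rceil+1$. Hence $r_d=2+\lceil(n-d-3)/2^d\rceil$. $\square$
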